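\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\usepackage[margin=30mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\Sast}{\mathcal{S}^\ast}
\newcommand{\Mast}{\mathcal{M}^\ast}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\newcommand{\poly}[1]{\|#1\|_\diamond}
\newcommand{\cnorm}[1]{[\mkern-2.5mu[#1]\mkern-2.5mu]}
\newcommand{\copnorm}[1]{[\mkern-2.5mu[\mkern-2.5mu[#1]\mkern-2.5mu]\mkern-2.5mu]}
\newcommand{\vv}[1]{\mathrm{vec}(#1)}
\newcommand{\vp}[1]{\mathrm{vec}_+(#1)}
\newcommand{\patt}[1]{\mathrm{patt}_\diamond(#1)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
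\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Pattern Recovery from a Quadratic Equation]{Pattern Recovery with Atomic Norms: A Short Proof from a Quadratic Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Graczyk, Ko{\l}odziejek, Nakashima and Wilczy\'nski on exact pattern recovery for precision matrices estimated with a polyhedral atomic-norm penalty. The hypotheses and all constants are unchanged. We clear the matrix inverse from the optimality condition and take the linearization error as the unknown. What remains is one quadratic matrix equation. The contraction principle solves it, and the solution gives the estimator and its dual certificate together. The proof needs no restricted optimization problem, no prior existence result, no series expansion of the inverse, and no use of Brouwer's theorem.
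\end{abstract}

\maketitle

\section{Introduction}

A penalized estimator of a precision matrix is often judged by the structure it selects. For the graphical lasso \citep{YuanLin07,Friedman08}, this structure is the signed support, and \citet{Ravikumar11} gave conditions under which it is selected correctly. Other polyhedral penalties, such as the $\ell_\infty$ and SLOPE norms, also produce ties between entries. These penalties are atomic norms in the sense of \citet{Chandra12}, and the structures they select are the patterns of \citet{GSST26}.

\citet{GKNW25} proved a deterministic recovery theorem for the whole class. Under an irrepresentability condition, the estimator has the true pattern whenever the sample covariance lies within an explicit distance of the true covariance. The distance may be measured in any norm. Related results include model-subspace recovery for general convex losses, with constants based on restricted strong convexity \citep{LST15}, and fixed-dimensional limit theory for graphical SLOPE \citep{Hejny26}.

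The proof of \citet{GKNW25}, which is the only one we know, follows the primal-dual witness method \citep{Wainwright09,Ravikumar11}. It introduces a second estimator, constrained to the true pattern subspace. It locates that estimator by Brouwer's theorem and a bound on the Taylor remainder of the matrix inverse, and then shows that the two estimators agree.

We prove the same theorem by constructing the minimizer directly. The only analytic step is to check that a quadratic map contracts a ball.

\subsection{Problem Setup}

Write $\Mat(p)$, $\Sym(p)$ and $\Sym_+(p)$ for the real, the symmetric and the positive definite $p\times p$ matrices. Let $\Sigma^\ast\in\Sym_+(p)$ be the true covariance and $K^\ast=(\Sigma^\ast)^{-1}$ the true precision matrix. Let $\hat\Sigma$ be an estimate of $\Sigma^\ast$. In applications it is the sample covariance, but we require only that it be symmetric. For $\lambda>0$, the estimator $\hat K$ minimizes
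\begin{equation}\label{eq:objective}
\ell(K)=\tr(\hat\Sigma K)-\log\det K+\lambda\pen(K),
\qquad K\in\Sym_+(p).
\end{equation}
Here $\pen(K)=2\poly{\vp K}$, the vector $\vp K\in\R^m$ lists the $m=p(p-1)/2$ entries below the diagonal, and $\poly{\cdot}$ is a polyhedral atomic norm. We assume that $\vp{K^\ast}\neq0$.

\subsection{Contributions of the paper}

The theorems below, the stability thresholds and the projection $\Q$ are taken from \citet{GKNW25}. Our contribution is the proof.

\emph{A quadratic equation.}
Write a candidate estimator as $K=K^\ast+K^\ast WK^\ast$. To first order, its inverse is $\Sigma^\ast-W$. Multiplying out shows that the inverse is exactly $\Sigma^\ast-W+R$ if and only if
\begin{equation}\label{eq:quadratic}
R=(W-R)K^\ast W.
\end{equation}
Earlier proofs treat $R$ as a rational function of $W$. We reverse this dependence: for a candidate with the true pattern, the optimality condition makes $W$ an \emph{affine} function of $R$. Thus \eqref{eq:quadratic} is a quadratic fixed-point equation for $R$, and its coefficients involve no unknown minimizer.

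\emph{One product inequality.}
The constant $\eta$ in the theorem is a bound for the bilinear map $(X,W)\mapsto XK^\ast W$. This single bound gives an invariant ball for \eqref{eq:quadratic}, the contraction property, and the positive definiteness of $K$.

\emph{Earlier ideas used.}
Fixing the sign pattern, solving the resulting equations and checking optimality afterwards is a standard device for the lasso \citep{Fuchs04,Wainwright09}. \citet[Section~9.7.3]{WMP23} already used Banach's theorem in place of Brouwer's for the functional graphical lasso, while keeping the restricted estimator and the operator inverse. Stating an inverse relation as a product equation, and allowing nonsymmetric intermediate matrices, is familiar from semidefinite programming \citep{HRVW96,AHO98}. Deriving perturbation bounds by iterating a quadratic matrix equation is the method of \citet{Stewart73} for invariant subspaces. Taking the radius of the ball from a scalar equation is the majorant idea of \citet{Kantorovich52}. Two overlaps with the original proof are identified in Section~\ref{sec:comparison}.

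\subsection{Structure of the paper}

Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:main} states the theorem and compares the two proofs. Section~\ref{sec:proofs} contains the complete argument, which uses only linear algebra, the strict concavity of $\log\det$, and the contraction principle.

\section{Preliminaries}\label{sec:prelim}

The definitions in this section and in Section~\ref{sec:notation} are those of \citet{GKNW25}, specialized to the pattern of $K^\ast$.

\subsection{Atomic norms and patterns}

Let $B^\ast\subset\R^m$ be a polytope with vertices $v_1,\dots,v_k$ and with the origin in its interior. It need not be centrally symmetric. The atomic norm with dual unit ball $B^\ast$ is
\[
\poly{x}=\max_{y\in B^\ast}y^\top x=\max_i v_i^\top x .
\]
Its subdifferential at $x$ is the face of $B^\ast$ whose vertices are indexed by the active set $\I_x=\{i\colon v_i^\top x=\poly x\}$. We write $\patt x=\patt y$ when the subdifferentials at $x$ and $y$ agree, that is, when $\I_x=\I_y$. The pattern of a symmetric matrix $K$ is that of $\vp K$.

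Let $\I^\ast$ be the active set of $\vp{K^\ast}$. The vector and matrix pattern subspaces are
\begin{align*}
\Sast&=\{x\in\R^m\colon v_i^\top x=v_j^\top x\text{ for all }i,j\in\I^\ast\},\\
\Mast&=\{K\in\Sym(p)\colon\vp K\in\Sast\}.
\end{align*}
The vertices $v_i$, $i\in\I^\ast$, have a common orthogonal projection $f$ onto $\Sast$. For such $i$ and for $x\in\Sast$ we have $f^\top x=v_i^\top x$. Hence
\begin{equation}\label{eq:f}
f^\top x\leq\poly x\quad\text{for }x\in\Sast,\qquad\text{with equality if }\I_x=\I^\ast .
\end{equation}

\subsection{Vectorization}

We identify $X\in\Mat(p)$ with the vector $\vv X\in\R^{p^2}$ of its stacked columns. In this way $p^2\times p^2$ matrices act on $\Mat(p)$, and orthogonality refers to $\tr(X^\top Y)$. Recall that $\vv{AXB}=(B^\top\otimes A)\vv X$. For $\pi\in\R^m$, let $D\pi$ be the symmetric matrix with zero diagonal and $\vp{D\pi}=\pi$. Put $F=Df\in\Mast$.

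Fix an arbitrary norm $\cnorm{\cdot}$ on $\R^{p^2}$, and let $\copnorm{\cdot}$ be the induced operator norm. We abbreviate $\cnorm{\vv X}$ to $\cnorm X$.

\subsection{Stability thresholds}

Set $\Gamma^\ast=\Sigma^\ast\otimes\Sigma^\ast$, so that $\Gamma^\ast\vv X=\vv{\Sigma^\ast X\Sigma^\ast}$.

\begin{definition}\label{def:thresholds}
The face-stability threshold $\tau_\diamond$ is the supremum of those $t\geq0$, if there are any, for which
\[
\pi\perp\Sast,\quad\cnorm{D\pi}\leq t\quad\Longrightarrow\quad f+\pi\in B^\ast .
\]
The pattern-stability threshold $\zeta_\diamond$ is the supremum of those $z>0$ for which
\[
K\in\Mast,\quad\cnorm{\Gamma^\ast\vv{K-K^\ast}}\leq z\quad\Longrightarrow\quad\patt K=\patt{K^\ast}.
\]
\end{definition}

We have $\zeta_\diamond>0$, because a small move within $\Sast$ keeps the active linear forms tied and the others strictly smaller. If $|\I^\ast|\geq2$, then $\Sast\neq\R^m$, so $\tau_\diamond<\infty$ by the boundedness of $B^\ast$.

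\section{Main results}\label{sec:main}

\subsection{Setting and notation}\label{sec:notation}

Let $\PP$ be the $p^2\times p^2$ orthogonal projection onto $\Mast$, and let $A^+$ denote the Moore--Penrose inverse of $A$. Put
\begin{gather*}
\Gamma^\ast_{1,1}=\PP\Gamma^\ast\PP,\qquad
\Gamma^\ast_{2,1}=(I_{p^2}-\PP)\Gamma^\ast\PP,\qquad
\Q=\Gamma^\ast(\Gamma^\ast_{1,1})^+,\\
q=\copnorm{\Q},\qquad b=\copnorm{I_{p^2}-\Q}.
\end{gather*}
Both $q$ and $b$ are positive, since the rank of $\Q$ is $\dim\Mast$, which lies strictly between $0$ and $p^2$.

\begin{definition}[Irrepresentability condition]
The condition holds with margin $\alpha>0$ if
\begin{equation}\label{eq:irrep}
\cnorm{\Gamma^\ast_{2,1}(\Gamma^\ast_{1,1})^+Df}\leq(1-\alpha)\tau_\diamond .
\end{equation}
\end{definition}

\begin{definition}\label{def:constants}
Let $c_\diamond$ and $\eta$ be any constants, necessarily positive, such that
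\begin{align*}
\cnorm{D\pi}&\leq c_\diamond\sup\{\pi^\top x\colon x\in\Sast,\ \poly x\leq1\}
&&\text{for all }\pi\in\Sast,\\
\copnorm{\Sigma^\ast\Delta\otimes I_p}&\leq\eta\,\cnorm{\Gamma^\ast\vv\Delta}
&&\text{for all }\Delta\in\Mast .
\end{align*}
\end{definition}

\subsection{Main Theorem}

The following is Theorem~3.4 of \citet{GKNW25}.

\begin{theorem}\label{thm:main}
Let $|\I^\ast|\geq2$ and $\tau_\diamond>0$, and let \eqref{eq:irrep} hold for some $\alpha>0$. Put
\[
M=\frac{\alpha\tau_\diamond}{q\,(b\,c_\diamond+\alpha\tau_\diamond)},\qquad
r=1-\frac1{\sqrt{1+M}},\qquad
\lambda=\frac{b\,\min\{r,\eta\zeta_\diamond\}}{\eta\,q\,(b\,c_\diamond+\alpha\tau_\diamond)},
\]
and
\[
\delta=
\begin{cases}
\bigl(\sqrt{1+M}-1\bigr)^2/\eta,&\text{if }r\leq\eta\zeta_\diamond,\\[1ex]
M\zeta_\diamond-\dfrac{\eta\zeta_\diamond^2}{1-\eta\zeta_\diamond},&\text{otherwise}.
\end{cases}
\]
If $\cnorm{\hat\Sigma-\Sigma^\ast}<\delta$, then \eqref{eq:objective} has a unique minimizer $\hat K$, and
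\[
\patt{\hat K}=\patt{K^\ast},\qquad
\cnorm{\Gamma^\ast\vv{\hat K-K^\ast}}\leq\frac1\eta\left(1-\frac1{\sqrt{1+M}}\right).
\]
\end{theorem}

Other values of $\lambda$, and the case $|\I^\ast|=1$, are covered by Theorem~\ref{thm:general} below.

\subsection{Comparison with the previous proof}\label{sec:comparison}

Table~\ref{tab:comparison} lists the steps of the original argument. The fixed-point map used there is defined in terms of the restricted minimizer. That minimizer must therefore be shown to exist, be characterized by a restricted subdifferential, be identified with the fixed point, and finally be identified with $\hat K$. Our map depends only on $\hat\Sigma$, $\lambda$ and population quantities, so none of these steps arises. The remainder needs no separate estimate either, since it is the point we find in the ball.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{@{}p{0.56\linewidth}p{0.38\linewidth}@{}}
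\toprule
Step in \citet{GKNW25} & In this paper\\
\midrule
Existence and optimality conditions for the full and restricted problems; criterion for equality of their solutions (Lemmas 5.2, 5.3, B.1)
& The inequality \eqref{eq:minorant}\\[1ex]
Remainder bound by a Neumann series (Lemma~5.5)
& Not needed\\[1ex]
Identification of the fixed point (Lemmas 5.6, A.1)
& Not needed\\[1ex]
Brouwer's theorem for a rational map (Lemma~5.7)
& Contraction principle for a quadratic map (Lemma~\ref{lem:fixed})\\[1ex]
Dual feasibility (Lemma~5.4)
& The same estimate, \eqref{eq:dual}\\[1ex]
Optimization of the parameters (Lemma~5.9)
& Substitution of the stated values\\
\bottomrule
\end{tabular}
\medskip
\caption{The two proofs of Theorem~\ref{thm:main}.}\label{tab:comparison}
\end{table}

Two ingredients are shared. One is the triangle inequality \eqref{eq:dual}. The other is the identity \eqref{eq:quadratic}: an equivalent form of it occurs inside the proof of their Lemma~5.5, where it is solved for the remainder. Using it as the fixed-point equation, with $R$ free, is what removes the other steps.

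\section{Proofs}\label{sec:proofs}

The argument gives at no extra cost the more general Theorem~5.1 of \citet{GKNW25}, so we prove that statement first. Write
\[
E=\hat\Sigma-\Sigma^\ast,\qquad h(t)=\frac tq-\frac{t^2}{1-t}\quad(0\leq t<1).
\]

\begin{theorem}\label{thm:general}
Let $\lambda>0$ and $s\in(0,1)$ satisfy $s\leq\eta\zeta_\diamond$ and
\begin{equation}\label{eq:H1}
\cnorm E+\lambda c_\diamond<h(s)/\eta .
\end{equation}
If $|\I^\ast|\geq2$, assume also that \eqref{eq:irrep} holds for some $\alpha>0$ and that
\begin{equation}\label{eq:H2}
\cnorm E+\frac{s^2}{\eta(1-s)}\leq\frac{\alpha\lambda\tau_\diamond}{b}.
\end{equation}
Then \eqref{eq:objective} has a unique minimizer $\hat K$, and
\[
\patt{\hat K}=\patt{K^\ast},\qquad\cnorm{\Gamma^\ast\vv{\hat K-K^\ast}}<s/\eta .
\]
\end{theorem}

\subsection{The basic bounds}

We first restate the definitions in matrix form. Let $\cW=\{\Sigma^\ast\Delta\Sigma^\ast\colon\Delta\in\Mast\}$.

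\begin{lemma}\label{lem:basic}
For all $X\in\Mat(p)$ and $W\in\cW$:
\begin{itemize}
\item[(i)] $\Q X\in\cW$ and $X-\Q X\perp\Mast$;
\item[(ii)] $\cnorm{XK^\ast W}\leq\eta\,\cnorm X\,\cnorm W$;
\item[(iii)] $\cnorm F\leq c_\diamond$, and the left side of \eqref{eq:irrep} equals $\cnorm{F-\Q F}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The matrix $\Gamma^\ast_{1,1}$ is positive definite on $\Mast$ and zero on its orthogonal complement. So $(\Gamma^\ast_{1,1})^+$ has range $\Mast$, the range of $\Q$ is $\cW$, and $\PP\Q=\Gamma^\ast_{1,1}(\Gamma^\ast_{1,1})^+=\PP$.

(ii) If $W=\Sigma^\ast\Delta\Sigma^\ast$, then $\vv{XK^\ast W}=(\Sigma^\ast\Delta\otimes I_p)\vv X$. Apply the definition of $\eta$.

(iii) For $\pi=f$, the supremum in Definition~\ref{def:constants} is at most $1$ by \eqref{eq:f}. Finally, $\Gamma^\ast_{2,1}(\Gamma^\ast_{1,1})^+=(I_{p^2}-\PP)\Q=\Q-\PP$ and $\PP F=F$.
\end{proof}

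\subsection{Fixed-point argument}

\begin{lemma}[Solution of the quadratic equation]\label{lem:fixed}
Let $s\in(0,1)$ and $G\in\Mat(p)$ satisfy $\eta\cnorm G<h(s)$. Then there is $R\in\Mat(p)$ such that, with $W=\Q(R-G)$,
\[
R=(W-R)K^\ast W,\qquad\eta\cnorm W<s,\qquad\eta\cnorm R<\frac{s^2}{1-s}.
\]
\end{lemma}

\begin{proof}
Since $h(0)=0$, there is $t\in[0,s)$ with $h(t)=\eta\cnorm G$. Since $h$ is concave and $h(t)<h(s)$,
\[
h'(t)=\frac1q+1-\frac1{(1-t)^2}>0 .
\]
On the closed ball $\{R\in\Mat(p)\colon\eta\cnorm R\leq t^2/(1-t)\}$, define
\[
\Phi(R)=(W-R)K^\ast W,\qquad\text{where }W=\Q(R-G)\in\cW .
\]
For $R$ in this ball,
\begin{equation}\label{eq:ball}
\eta\cnorm W\leq q\Bigl(\frac{t^2}{1-t}+h(t)\Bigr)=t,
\qquad
\eta\cnorm{W-R}\leq t+\frac{t^2}{1-t}=\frac t{1-t}.
\end{equation}
Lemma~\ref{lem:basic}(ii) now gives $\eta\cnorm{\Phi(R)}\leq t^2/(1-t)$, so $\Phi$ maps the ball into itself. For a second point $R'$ of the ball, put $W'=\Q(R'-G)$ and $H=R-R'$. Then $W-W'=\Q H$, and
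\[
\Phi(R)-\Phi(R')=(\Q H-H)K^\ast W+(W'-R')K^\ast(\Q H).
\]
By Lemma~\ref{lem:basic}(ii) and \eqref{eq:ball}, the Lipschitz constant of $\Phi$ is at most
\[
(q+1)t+\frac{qt}{1-t}=1-q(1-t)h'(t)<1 .
\]
The contraction principle gives a fixed point. It satisfies the stated bounds because $t<s$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $G=E+\lambda F$. By \eqref{eq:H1} and Lemma~\ref{lem:basic}(iii), $\eta\cnorm G<h(s)$. Take $R$ and $W$ from Lemma~\ref{lem:fixed}, and set
\[
K=K^\ast+K^\ast WK^\ast,\qquad N=R-G-W=(I_{p^2}-\Q)(R-G).
\]
By Lemma~\ref{lem:basic}(i), $K\in\Mast$ and $N\perp\Mast$. Moreover,
\[
\cnorm{\Gamma^\ast\vv{K-K^\ast}}=\cnorm W<s/\eta\leq\zeta_\diamond ,
\]
so $K$ has the pattern of $K^\ast$ and satisfies the error bound. It remains to show that $K$ is the unique minimizer of $\ell$.

\emph{Positivity.}
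The symmetric matrix $A=(K^\ast)^{1/2}W(K^\ast)^{1/2}$ is similar to $K^\ast W$. If $\mu$ is an eigenvalue of $A$, then $u^\top K^\ast W=\mu u^\top$ for some real $u\neq0$. Lemma~\ref{lem:basic}(ii) with $X=uu^\top$ gives $|\mu|\leq\eta\cnorm W<1$. Hence $K=(K^\ast)^{1/2}(I_p+A)(K^\ast)^{1/2}$ is positive definite.

\emph{The inverse.}
By the quadratic equation,
\begin{align*}
(\Sigma^\ast-W+R)K\Sigma^\ast&=(\Sigma^\ast-W+R)(I_p+K^\ast W)\\
&=\Sigma^\ast+R-(W-R)K^\ast W=\Sigma^\ast .
\end{align*}
Therefore
\begin{equation}\label{eq:inverse}
K^{-1}=\Sigma^\ast-W+R=\hat\Sigma+\lambda F+N .
\end{equation}
In particular, $N$ is symmetric. It is orthogonal to $\Mast$, which contains all diagonal matrices, so $N=\lambda D\pi$ for some $\pi\perp\Sast$.

\emph{Dual feasibility.}
We claim that $f+\pi\in B^\ast$. If $|\I^\ast|=1$, then $\pi=0$ and $f$ is a vertex of $B^\ast$. Otherwise, the bound on $R$ together with \eqref{eq:H2} and \eqref{eq:irrep} gives
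\begin{equation}\label{eq:dual}
\cnorm{D\pi}\leq\frac b\lambda\cnorm{R-E}+\cnorm{F-\Q F}
<\alpha\tau_\diamond+(1-\alpha)\tau_\diamond=\tau_\diamond ,
\end{equation}
and the claim follows from the definition of $\tau_\diamond$.

\emph{Optimality.}
For every $L\in\Sym_+(p)$, the claim implies
\[
\lambda\pen(L)\geq2\lambda(f+\pi)^\top\vp L=\tr\bigl((\lambda F+N)L\bigr).
\]
Equality holds at $L=K$, by \eqref{eq:f} and because $\pi\perp\Sast$. By \eqref{eq:inverse}, this means that
\begin{equation}\label{eq:minorant}
\ell(L)\geq\tr(K^{-1}L)-\log\det L,\qquad\text{with equality at }L=K .
\end{equation}
The right side is strictly convex in $L$, and its gradient $K^{-1}-L^{-1}$ vanishes at $L=K$. Hence $\ell(L)>\ell(K)$ for all $L\neq K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $s=\min\{r,\eta\zeta_\diamond\}\in(0,1)$. In both cases of the definition of $\delta$,
\[
\delta=\frac{Ms}\eta-\frac{s^2}{\eta(1-s)} .
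\]
This is immediate for $s=\eta\zeta_\diamond$. For $s=r$, put $a=\sqrt{1+M}$; then $Mr=(a+1)(a-1)^2/a$ and $r^2/(1-r)=(a-1)^2/a$, whose difference is $(a-1)^2$. Next, the definitions of $\lambda$ and $M$ give
\[
\frac s{\eta q}-\lambda c_\diamond=\frac{Ms}\eta=\frac{\alpha\lambda\tau_\diamond}b .
\]
Thus \eqref{eq:H1} reads $\cnorm E<\delta$, and \eqref{eq:H2} reads $\cnorm E\leq\delta$. Theorem~\ref{thm:general} applies, and the error bound follows from $s\leq r$.
\end{proof}

\begin{remark}
For the graphical lasso, it is customary to build $\Q$ from the coordinate projection onto the support of $K^\ast$. The resulting matrix $\Q'$ satisfies $\Q X=\Q'(X+X^\top)/2$. The proofs use $q$ only as an upper bound for $\copnorm{\Q}$, and they use $b$ only in \eqref{eq:dual}, where $R-E$ is symmetric by \eqref{eq:inverse}. So for a norm invariant under transposition, such as the entrywise maximum norm, both theorems also hold with $q=\copnorm{\Q'}$ and $b=\copnorm{I_{p^2}-\Q'}$.
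\end{remark}

\end{document}
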